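# Order-Optimal Randomized Algorithms for Online Multidimensional Knapsack with Large Items

Claude

*Autonomous unpublished manuscript*

This paper concerns the integral online multidimensional knapsack problem (OMdKP), in which items with $m$-dimensional weights and unit values in $[1,\theta]$ must be admitted or declined on arrival. Its logarithmic competitive ratio was established for very small items, and whether randomization can lift that restriction was left open. We determine what randomization achieves against an oblivious adversary. Suppose that no item uses more than a fraction $\varepsilon$ of any capacity, and let $B=\lceil 1/\varepsilon\rceil$. Let $S_k$ be the sum of the $k$ smallest capacities, and let $L_k=1+\ln(\theta S_m/S_k)$. For every capacity vector, every $\theta$, and every fixed $\varepsilon$, the optimal competitive ratio is of order

$$\max_k\,k^{1/B}L_k\quad\text{if }\varepsilon<1,\qquad\qquad \sum_k L_k\quad\text{if }\varepsilon=1 .$$

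The constants are also independent of $\varepsilon$, unless $1/\varepsilon$ exceeds an integer by a positive amount smaller than $2^{-B}$. It follows that the logarithmic ratio is attainable for all $\theta$ exactly when $\varepsilon\log m=O(1)$. Our main algorithm combines a polynomial reservation function with a two-level rounding rule. The same order is optimal for any number of identical knapsacks.

## 1 INTRODUCTION

The online knapsack problem is a basic model of admission control. Requests for a limited resource appear one at a time, and each must be answered before the next is seen. If requests are tiny and their values per unit weight lie in $[1,\theta]$, the best competitive ratio is $1+\ln\theta$ [18].

Virtual machines and network flows consume several resources at once, which leads to the online multidimensional knapsack problem (OMdKP). The work [1] gave an exponential reservation policy for it with ratio $O(\log\theta\alpha)$ and a matching lower bound. Here $\alpha$ is the total capacity divided by the smallest capacity. For indivisible items, that guarantee requires each item to use less than a fraction $1/(2\log\theta\alpha)$ of each capacity. The authors of [1] close by asking for algorithms without this restriction, and they suggest randomized rounding.

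Two losses are involved once items are large. An algorithm does not know the scale of future values, and it cannot split an item. Rounding a competitive fractional solution leads to a bound that multiplies the two losses. Guessing the optimal value leads to a bound that adds a separate loss for every scale. The true ratio can be smaller than both bounds.

Our approach is to price the *expected* load of each dimension, increased by an allowance for the load still to come. The allowance shrinks as the offline optimum grows, and this decrease pays for new admissions. A rounding rule keeps the last part of each capacity for items that use very little of that dimension. As a result, admissions made at earlier scales rarely obstruct later ones.

**Contributions.** We characterize the optimal randomized ratio of integral OMdKP against an oblivious adversary by the quantity $\Lambda_B$ in Equation (1). The characterization holds for each capacity vector separately. The upper and lower bounds differ by an absolute constant times $\eta^{-2/B}$, where $1/\varepsilon=B-1+\eta$ and $0<\eta\le1$. This factor is at most 4 when $\eta\ge2^{-B}$, and in particular when $1/\varepsilon$ is an integer. The characterization has three consequences.

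First, the exponent of $m$ is a step function of the item size. For equal capacities and fixed $\varepsilon$, the ratio is $\Theta\big(m^{1/\lceil1/\varepsilon\rceil}(1+\ln\theta)\big)$, with no factor $\log m$. With $\theta=1$, it is $\Theta(m)$ at $\varepsilon=1$, and $\Theta(\sqrt m)$ at both $\varepsilon=0.99$ and $\varepsilon=0.5$.

Second, the question of [1] has a precise answer. Randomization preserves the logarithmic ratio for all $\theta$ if and only if $\varepsilon\log m=O(1)$. Deterministic algorithms need $\varepsilon\log(\theta\alpha)=O(1)$.

Third, $m$ and $\alpha$ do not determine the difficulty of a knapsack with large items. At $\varepsilon=1/2$ and $\theta=1$, two knapsacks with the same $m$ and the same $\alpha\ge m^2$ can have ratios $\Theta(\sqrt m\log\alpha)$ and $\Theta(\sqrt m+\log\alpha)$.

Section 4 treats several identical knapsacks and deterministic algorithms. Section 5 reviews earlier results and the sources of our techniques.

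## 2 THE ONLINE MULTIDIMENSIONAL KNAPSACK PROBLEM

**Problem Statement.** We use the model of [1]. The capacities are $0<C_1\le\dots\le C_m$. Item $i\in[n]$ has value $v_i$ and real weights $0\le w_{i,j}\le\varepsilon C_j$, where $0<\varepsilon\le1$. Its aggregate weight $w_i=\sum_jw_{i,j}$ is positive, and $w_i\le v_i\le\theta w_i$. Each item is admitted whole or declined, irrevocably, and no capacity may be exceeded. The algorithm knows the capacities, $\theta$, and $\varepsilon$, but it does not know $n$.

**Additional Notations.** Put $S_k=C_1+\dots+C_k$, $C=S_m$, and $\alpha=C/C_1$. The sequence $S_k/k$ is nondecreasing. Write

$$\beta=1/\varepsilon=B-1+\eta,\qquad B=\lceil\beta\rceil,\qquad 0<\eta\le1 .$$

The quantities that govern the problem are

$$L_k=1+\ln\frac{\theta C}{S_k},\qquad \Lambda_1=\sum_{k=1}^mL_k,\qquad \Lambda_B=\max_{k\in[m]}k^{1/B}L_k\quad(B\ge2). \tag{1}$$

In particular, $L_1=1+\ln(\theta\alpha)\le\Lambda_B$. We call $z_{i,j}=\beta w_{i,j}/C_j\in[0,1]$ the *entry* of item $i$ in dimension $j$. In these units every capacity equals $\beta$.

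**Competitive Algorithm Design Framework.** The input is fixed before the algorithm draws its random bits. The ratio $\mathsf{CR}(\mathsf A)$ is the supremum of $\mathsf{OPT}/\mathbb E[\mathsf A]$ over inputs, and $\mathsf{CR}^*$ is its infimum over randomized algorithms.

For a set $I$ of items, let $\mathsf{LP}(I)$ be the value of its best fractional packing. This function is monotone and subadditive, and it lies between the integral optimum of $I$ and $\theta C$. For integers $t\ge0$, define

$$V_t=2^{-t}\theta C,\qquad k_t=\max\big(\{1\}\cup\{k:S_k\le V_t\}\big),\qquad T=\lfloor\log_2(2\theta\alpha)\rfloor .$$

Item $i$ belongs to *epoch* $t$ if $V_t/2<\mathsf{LP}([i])\le V_t$. The epoch of an item can be computed on arrival, and epoch numbers decrease over time. Note that $t\le T$ exactly when $V_t\ge C_1/2$. As in [1], FCFS denotes the algorithm that admits every item that fits.

**Lemma 1.** *(a) If $\mathsf{LP}([n])<C_1$, then FCFS admits all items.*

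*(b) If a fractional packing has value at most $V_t$ and uses a fraction $h_j$ of capacity $j$, then $\sum_jh_j\le2k_t$.*

*Proof.* (a) If the items do not fit together, scale them down uniformly until they just fit. Some dimension is then full, so the resulting fractional packing has value at least $C_1$.

(b) We have $\sum_jC_jh_j\le V_t$ and $h_j\le1$. If $\sum_jh_j>k_t+1$, then $\sum_jC_jh_j\ge S_{k_t+1}>V_t$, a contradiction. □

## 3 ONLINE ALGORITHMS FOR OMDKP WITH LARGE ITEMS

### 3.1 Online Algorithms

*3.1.1 Warm-up: A Random Threshold for Unrestricted Items (RandTh).* When $\varepsilon=1$, one admission can block the whole knapsack. In this case it is enough to guess the optimal value, provided that scale $V_t$ receives weight $k_t$.

> **Algorithm 1: RandTh**
>
> 1. With probability $1/2$, run FCFS. Otherwise continue.
> 2. Draw $t\in\{0,\dots,T\}$ with probability proportional to $k_t$, and set $g=V_t/(8k_t)$. Call item $i$ *dense* if $v_i\ge g\sum_jz_{i,j}$.
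> 3. Use a fair coin to choose one of two rules: admit every dense item that fits, or admit only the first item of value at least $g/2$.

*3.1.2 The Polynomial Reservation Policy (PolyRP).* Now let $\varepsilon<1$. If $B>3L_1$, we run the policy with the weaker size bound $1/B'$, where $B'=\lceil L_1\rceil+1\le3L_1$. We may therefore describe it for $2\le B\le3L_1$. Set

$$M=2^{16}\eta^{-2/B}\Lambda_B,\qquad X=4^{B+1},\qquad \tau_t=t+B,\qquad \kappa_t=(11\Lambda_B/\tau_t)^B .$$

The *class* of an item $i$ in an epoch $t\le T$ is the least integer $\ell\ge0$ with

$$v_i\le X^{\ell+1}\tau_tV_t/M .$$

The policy serves one randomly chosen class $\ell$. For that class, put

$$\Delta=\frac{4^\ell B}{M},\qquad Y_t=\Delta\tau_t,\qquad U_t=2^{-\ell-4}V_t,\qquad g_t=\frac{\Delta U_t}{8\beta}. \tag{2}$$

Here $Y_t$ is the allowance for future load in each dimension, and $g_t$ is the profit target of epoch $t$.

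The policy assigns a probability $x_i$ to each item and maintains the *fractional loads* $y_j=\sum_ix_iz_{i,j}$. Let $\mathbf y^t$ be the fractional load due to items of epochs $t,t+1,\dots$. Thus epoch $t$ starts at $\mathbf y^{t+1}$ and ends at $\mathbf y^t$. For $p\in\{B-1,B+1\}$, define

$$G_{p,t}(\mathbf y)=p\,\kappa_tY_t^{p-1}+p\sum_j\big[(y_j+Y_t)^{p-1}-Y_t^{p-1}\big].$$

The reservation price of dimension $j$ during epoch $t$ is

$$\pi_j=\frac{U_t}{8\beta}\sum_{p\in\{B-1,\,B+1\}}\frac{p\,(y_j+Y_t)^{p-1}}{G_{p,t}(\mathbf y^{t+1})}. \tag{3}$$

The denominators are fixed within an epoch, so prices never fall during it.

Finally, consider an item $i$ of epoch $t$. An earlier item is *old* for $i$ if its epoch $s$ satisfies $\tau_s\ge X^{2\ell}\tau_t$, and it is *recent* otherwise. When $\ell=0$, all earlier items are old. Let $\bar y_{i,j}$ be the fractional load of the old items in dimension $j$. The *risk* of item $i$ is

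$$r_i=\frac{16}{\eta\,(B-1)!}\sum_jz_{i,j}\,\bar y_{i,j}^{\,B-1}.$$

> **Algorithm 2: PolyRP**
>
> **Initialization.** With probability $1/2$, run FCFS. Otherwise draw $\ell\ge0$ with probability $2^{-\ell-1}$, and process each item $i$, of epoch $t$, as follows.
>
> 1. **Screening.** The item is *eligible* if $t\le T$, its class is $\ell$, and $r_i\le1/4$. If it is not eligible, set $x_i=0$ and decline it.
> 2. **Reservation.** Raise $x_i$ continuously from 0, updating the prices. Stop as soon as $x_i=1$, or $v_i\le\sum_jz_{i,j}\pi_j$, or the fractional profit $\sum_{i'} x_{i'}v_{i'}$ of epoch $t$ equals $g_t$.
> 3. **Decision Making.** Independently *mark* the item with probability $x_i$. Let $u_j$ be the sum of the entries admitted so far in dimension $j$. Admit the item if it is marked and every dimension $j$ satisfies
> $$u_j+z_{i,j}\le B-1+\tfrac\eta2\qquad\text{or}\qquad\Big(z_{i,j}\le\tfrac\eta8\ \text{ and }\ u_j+z_{i,j}\le\beta\Big). \tag{4}$$

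Test (4) guarantees feasibility. The probabilities $x_i$ depend only on the input and on $\ell$, and not on the marks.

The two powers in (3) match the two ways of failing test (4). A large entry can be blocked by $B-1$ earlier items, whereas blocking a small entry takes at least $B+1$. With the plain test "admit if it fits," $B$ items could block every positive entry. The bound on that event would grow like a harmonic sum over the epochs.

### 3.2 Competitive Analysis

*3.2.1 Main Results.* All statements hold for every capacity vector and every $\theta\ge1$. We have not optimized the constants.

**Theorem 1 (Lower Bound on Competitive Ratio).** *For every $\varepsilon\in(0,1]$, $\ \mathsf{CR}^*\ge\Lambda_B/200$.*

**Theorem 2.** *For $\varepsilon=1$, $\ \mathsf{CR}(\mathsf{RandTh})\le128\,\Lambda_1$.*

**Theorem 3.** *For $\varepsilon<1$, $\ \mathsf{CR}(\mathsf{PolyRP})\le2^{29}\,\eta^{-2/B}\Lambda_B$.*

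The lower bound is against the integral optimum. Both upper bounds hold even against the fractional optimum.

**Corollary 4.** *If all capacities are equal and $\eta\ge2^{-B}$, then, with absolute constants,*

$$\mathsf{CR}^*=\Theta\Big(m^{1/B}\big(\ln\theta+\min\{B,\,1+\ln m\}\big)\Big).$$

*For any other fixed $\varepsilon$, the same holds with constants depending on $\varepsilon$.*

**Corollary 5.** *For every capacity vector and every $\varepsilon\in(0,1]$,*

$$\frac{m^{\varepsilon/2}}{400}\ \le\ \sup_{\theta\ge1}\frac{\mathsf{CR}^*}{1+\ln(\theta\alpha)}\ \le\ 2^{29}m^{2\varepsilon}.$$

**Remarks.** (1) Take $\varepsilon=1/2$, $\theta=1$, and $\alpha\ge m^2\ge4$. If all capacities but the largest are equal, then $\Lambda_2=\Theta(\sqrt m\log\alpha)$. If all but the smallest are equal, then $\Lambda_2=\Theta(\sqrt m+\log\alpha)$.

(2) Some dependence on $\eta$ is necessary. Take $m\ge8$ equal capacities and $\theta=1$. Apply Lemma 3 below with $B=1$ and one phase of $\lfloor m/4\rfloor$ items. It yields a lower bound $\Omega(m)$ using finitely many weights, all strictly below capacity. That bound therefore persists for $\varepsilon$ sufficiently close to 1, although $\Lambda_2=O(\sqrt m)$. We do not determine the exact dependence on $\eta$ in these narrow ranges.

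*3.2.2 Proofs.*

**A proof of Theorem 1.** Since $1/B\le\varepsilon$, it suffices to treat $\varepsilon=1/B$. Entries then lie in $[0,1]$, and each capacity is $B$. Fix an $R$-competitive randomized algorithm.

Our inputs have phases $q=1,\dots,Q$. All items of phase $q$ have value $v_q$, and $v_{q+1}\ge2v_q$. The inputs may be random, but they do not depend on the algorithm's decisions. Let $\nu_q$ be the expected number of items admitted in phase $q$. Suppose that phase $q$ contains a feasible set of expected cardinality $b_q$. Since the input may end after any phase,

$$b_qv_q\le R\sum_{q'\le q}\nu_{q'}v_{q'}\le Rv_q\sum_{q'\le q}2^{q'-q}\nu_{q'} .$$

Dividing by $v_q$ and summing over $q$ gives

$$\sum_qb_q\le2R\sum_q\nu_q. \tag{5}$$

We also use the elementary bound

$$1+\lfloor\log_2(\theta C/S_k)\rfloor\ge L_k/2. \tag{6}$$

The first lemma is the logarithmic lower bound of [1], in the form we need.

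**Lemma 2.** $R\ge L_1/4$.

*Proof.* Consider items with entry 1 in dimension 1 and a common entry $f\in[0,1]$ elsewhere. Their aggregate weights range over $[C_1/B,\,C/B]$. Hence every value in $[C_1/B,\,\theta C/B]$ is legal for some $f$.

Let phase $q$ contain $B$ such items of value $2^{q-1}C_1/B$, for $q\le Q=1+\lfloor\log_2\theta\alpha\rfloor$. Then $b_q=B$, and dimension 1 forces $\sum_q\nu_q\le B$. Apply (5) and (6). □

**Lemma 3.** *Let $N_1,\dots,N_Q\ge B$ be integers, all equal if $B\ge2$, and put $K_q=\binom{N_q}{B}$. Suppose that $v_{q+1}\ge2v_q$ and*

$$2K_q\le m,\qquad S_{2K_q}\le N_qv_q\le\theta C/2\qquad\text{for all }q .$$

*Then $R\ge\frac1{8B}\sum_qN_q$.*

*Proof.* Let $N=\max_qN_q$. Choose a sufficiently small $\mu_1>0$, and set $\mu_{q+1}=2BN\mu_q$.

In phase $q$, identify the first $K_q$ dimensions with the $B$-element subsets $J$ of $[N_q]$. For $B\ge2$, use the same identification in every phase. For $B=1$, dimension $j$ is $\{j\}$.

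Phase $q$ presents items with labels $a=1,\dots,N_q$, in that order. After an item has been presented, an independent fair coin declares it *live* or *dead*. The item with label $a$ has the following entries:

- $1-N\mu_q$ in each dimension $J$ that contains $a$;
- $\mu_{q+1}$ in each other $J$ that contains the label of an earlier dead item of this phase;
- $\mu_q$ in each remaining $J$;
- a common entry $f\in[\mu_q,\,B/N_q]$ in all dimensions $j>K_q$.

*The value $v_q$ is legal for some $f$.* Take $f=\mu_q$ and let $\mu_1\to0$. The aggregate weight tends to a limit of at most

$$\binom{N_q-1}{B-1}\frac{C_{K_q}}{B}=\frac{K_qC_{K_q}}{N_q}<\frac{S_{2K_q}}{N_q}\le v_q .$$

With $f=B/N_q$, the aggregate weight is at least $(C-S_{K_q})/N_q\ge C/(2N_q)\ge v_q/\theta$. By continuity, some $f$ gives an aggregate weight in $[v_q/\theta,\,v_q]$. We use such an $f$ for each item.

*The live items of a phase fit together.* If all labels in $J$ are live, their load in $J$ is at most $B(1-N\mu_q)+N\mu_q\le B$. Otherwise it is at most $B-1+N\mu_{q+1}\le B$. In a dimension $j>K_q$, it is at most $N_q\cdot B/N_q=B$. Thus we can take $b_q=N_q/2$.

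*Once the knapsack holds $B$ dead items, no later item fits.* The labels of these $B$ items lie in a common set $J$. Consider a later item, of phase $q$.

- If all $B$ items come from earlier phases, the free space in dimension $J$ is at most $BN\mu_{q-1}=\mu_q/2$. Every entry of the new item is at least $\mu_q$.
- If one of them comes from phase $q$, the free space in $J$ is at most $BN\mu_q=\mu_{q+1}/2$. The new item has entry at least $\mu_{q+1}$ there.

The algorithm therefore admits at most $B$ dead items. Each item's coin is independent of the decision to admit that item, so $\sum_q\nu_q\le2B$. The lemma follows from (5). □

**Case 1: $B\ge2$.** Fix $k\in[m]$. If $k^{1/B}<2e$, Lemma 2 gives $k^{1/B}L_k\le2eL_1\le8eR$. Otherwise let

$$N=\lfloor Bk^{1/B}/(2e)\rfloor\ \ge\ \max\{B,\ Bk^{1/B}/(4e)\}.$$

Then $K=\binom NB\le(eN/B)^B\le k/4$, and hence $S_{2K}\le S_k/2$. Apply Lemma 3 with $N_q=N$ and $v_q=2^{q-2}S_k/N$, for $q\le1+\lfloor\log_2(\theta C/S_k)\rfloor$. By (6), $R\ge k^{1/B}L_k/(64e)$. Since $64e<200$, this case is complete.

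**Case 2: $B=1$.** Call a pair of integers $(N,h)$ *valid* if $1\le N\le m/2$ and $S_{2N}\le N2^h\le\theta C/2$. For each $h$ that occurs in a valid pair, create a phase of value $2^h$ with the largest valid $N$. Order the phases by value. Their total length is at least the number of valid pairs.

For $N\le m/8$ we have $S_{2N}\le S_{8N}/4$. The number of valid pairs with this $N$ is therefore at least $\lfloor\log_2(2\theta C/S_{8N})\rfloor\ge L_{8N}/2$. Since $L_k$ is decreasing, Lemma 3 gives

$$R\ge\frac1{16}\sum_{N\le m/8}L_{8N}\ge\frac1{128}\sum_{k\ge8}L_k .$$

By Lemma 2, the terms with $k\le7$ sum to at most $28R$. Hence $\Lambda_1\le156R$, which proves Theorem 1. □

**A proof of Theorem 2.** Let $Z=\mathsf{LP}([n])$. By Lemma 1(a), we may assume $Z\ge C_1$. The last epoch $t$ then satisfies $t\le T$ and $V_t/2<Z\le V_t$. Moreover,

$$\sum_{s=0}^Tk_s\le(T+1)+\sum_{k\ge2}\Big(1+\log_2\frac{\theta C}{S_k}\Big)\le2\Lambda_1 .$$

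So the algorithm reaches Step 2 and draws this $t$ with probability at least $k_t/(4\Lambda_1)$. Condition on that event.

By Lemma 1(b), items that are not dense contribute at most $2k_tg=V_t/4$ to $Z$. The dense items thus have total value greater than $V_t/4\ge g$. If the first rule admits all of them, it earns at least $g$.

Otherwise, take the first dense item that does not fit, together with the items admitted before it. Their entries sum to more than 1, so their values sum to more than $g$. Either the first rule has earned $g/2$, or this last item is worth at least $g/2$. In the latter case the second rule earns at least $g/2$.

The expected profit is therefore at least $\frac{k_t}{4\Lambda_1}\cdot\frac g4=\frac{V_t}{128\Lambda_1}\ge\frac{Z}{128\Lambda_1}$. □

**A proof of Theorem 3.** Until the last paragraph, assume $2\le B\le3L_1$. We first bound the fractional loads, then the fractional profit, and finally the loss from rounding.

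**Lemma 4.** *For $0\le t\le T$ we have $2k_t\le\kappa_t$. In particular, $\tau_t\le11\Lambda_B<M$.*

*Proof.* Put $k=k_t$. We have $t\ln2\le L_k$. For $k=1$ this follows from $t\le T$, and for $k\ge2$ it follows from $S_k\le V_t$. Hence $k^{1/B}t\le\Lambda_B/\ln2$.

We claim that $k^{1/B}B\le6\Lambda_B$. If $k<2^B$, this follows from $B\le3L_1$. Otherwise let $k'=\lfloor k2^{-B}\rfloor\ge k2^{-B-1}$. Then $S_{k'}\le2^{-B}C$, and so

$$\Lambda_B\ge(k')^{1/B}L_{k'}\ge2^{-3/2}k^{1/B}B\ln2\ge k^{1/B}B/6 .$$

Together, $(2k)^{1/B}\tau_t\le\sqrt2\,(6+1/\ln2)\Lambda_B\le11\Lambda_B$. □

Now fix a class $\ell$ that occurs in the input, and let

$$\mathcal T=\{t\in\{0,\dots,T\}:\ \tau_t<MX^{-\ell}\}.$$

All items of class $\ell$ belong to epochs in $\mathcal T$. For $\ell=0$ this is Lemma 4. For $\ell\ge1$ it follows from $X^\ell\tau_tV_t/M<v_i\le V_t$. The set $\mathcal T$ is a nonempty interval of integers starting at 0, and $|\mathcal T|\le MX^{-\ell}$. Since $B=\tau_0<MX^{-\ell}$, we also have $\Delta<1$.

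We record two estimates. From $B^B\le e^BB!$ and $11e<2^5$, we get

$$\kappa_tY_t^B=(11\Lambda_B\Delta)^B\le W,\qquad\text{where }W:=4^{\ell B}\,\eta^2\,2^{-11B}\,B!. \tag{7}$$

From $B/2\le\beta\le B$ and (2), we get

$$\frac{2^\ell V_t}{128M}\le g_t\le\frac{2^\ell V_t}{64M}. \tag{8}$$

**Lemma 5.** *Let $t\in\mathcal T$. Then $G_{p,t}(\mathbf y^t)\le2G_{p,t}(\mathbf y^{t+1})$ for both values of $p$. Moreover,*

$$\sum_j(y^t_j)^{B+1}\le(B+1)!\,B\,\eta^2\,2^{-11B},\qquad\qquad \sum_j(y_j^t)^{B-1}\le\frac{2WM}{4^\ell\tau_t}. \tag{9}$$

*Proof.* Fix $p$, write $G^0=G_{p,t}(\mathbf y^{t+1})$, and define the potential

$$F_t(\mathbf y)=\sum_j\big[(y_j+Y_t)^p-Y_t^p\big].$$

While $x_i$ is being raised, $v_i$ exceeds the item's price. By (3),

$$dF_t=\sum_jz_{i,j}\,p\,(y_j+Y_t)^{p-1}\,dx_i\le\frac{8\beta G^0}{U_t}\,v_i\,dx_i .$$

The fractional profit of the epoch is at most $g_t$. Therefore

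$$F_t(\mathbf y^t)-F_t(\mathbf y^{t+1})\le\Delta G^0. \tag{10}$$

Since $p-1\le B\le\tau_t$, we also have $dG_{p,t}\le\frac{p-1}{Y_t}\,dF_t\le dF_t/\Delta$. Together with (10), this proves the first claim.

Next we use the decrease of the allowance. The derivative of $(y+Y)^p-Y^p$ with respect to $Y$ is $p[(y+Y)^{p-1}-Y^{p-1}]$, which is nondecreasing in $Y$. Since $Y_{t+1}=Y_t+\Delta$,

$$F_{t+1}(\mathbf y^{t+1})-F_t(\mathbf y^{t+1})\ge\Delta\big(G^0-p\kappa_tY_t^{p-1}\big).$$

Combining this with (10) gives

$$F_t(\mathbf y^t)\le F_{t+1}(\mathbf y^{t+1})+p\Delta\kappa_tY_t^{p-1}.$$

This inequality also holds for epochs with no items. The load and the potential are zero before the earliest epoch of $\mathcal T$. Telescoping, and using $y^p\le(y+Y)^p-Y^p$ and (7), we obtain

$$\sum_j(y_j^t)^p\le p\,\Delta\,W\sum_{s\in\mathcal T,\ s\ge t}Y_s^{\,p-1-B}.$$

For $p=B+1$, the right side is at most $(B+1)\Delta WMX^{-\ell}$, which equals the first bound in (9). For $p=B-1$, use $\sum_{s\ge t}\tau_s^{-2}\le2/\tau_t$. The right side is then at most $2BW/(\Delta\tau_t)$, which equals the second bound. □

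**Lemma 6.** *Let $I$ be the set of class-$\ell$ items in an epoch $t\in\mathcal T$. If $\mathsf{LP}(I)\ge U_t$, then the fractional profit of epoch $t$ equals $g_t$.*

*Proof.* We first bound the value lost in screening. Define the integer $s\ge t$ by $\tau_s=X^{2\ell}\tau_t$. For each $i\in I$ we have $\bar y_{i,j}\le y_j^s$. If $s\notin\mathcal T$, then $\mathbf y^s=0$, and otherwise (9) applies. Hence every fractional packing $x^*$ of $I$ satisfies

$$\sum_{i\in I}x_i^*r_i\le\frac{16\beta}{\eta(B-1)!}\cdot\frac{2WM}{4^\ell\tau_s}\le32B^2\,2^{-11B}\,4^{\ell(B-1)}\frac{M}{X^{2\ell}\tau_t}.$$

An ineligible item of $I$ has $r_i>1/4$, so $v_i\le4r_iX^{\ell+1}\tau_tV_t/M$. The ineligible items therefore have fractional optimum at most

$$2^9B^2\,2^{-9B}\,16^{-\ell}\,V_t\le2^{-7}\,16^{-\ell}\,V_t\le U_t/4 .$$

By subadditivity, the set $E$ of eligible items in $I$ satisfies $\mathsf{LP}(E)\ge3U_t/4$.

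Suppose that the fractional profit stays below $g_t$, and let $\pi_j$ be the prices at the end of the epoch. Every $i\in E$ then has $x_i=1$ or $v_i\le\sum_jz_{i,j}\pi_j$. The items with $x_i=1$ have total value less than $g_t$.

Let an optimal fractional packing of $E$ use a fraction $h_j\le1$ of capacity $j$. Its value is at most $V_t$, so Lemmas 1(b) and 4 give $\sum_jh_j\le\kappa_t$. By Lemma 5, for both values of $p$,

$$\sum_jh_j\,p\,(y_j^t+Y_t)^{p-1}\le G_{p,t}(\mathbf y^t)\le2G_{p,t}(\mathbf y^{t+1}).$$

It follows from (3) and $\Delta<1\le\beta$ that

$$\mathsf{LP}(E)\le g_t+\beta\sum_jh_j\pi_j\le\frac{U_t}8+\frac{U_t}2<\frac{3U_t}4,$$

a contradiction. □

**Lemma 7.** *Every item $i$ is admitted with probability at least $x_i/2$.*

*Proof.* We may assume that $i$ is eligible. Let $t$ be its epoch. Test (4) depends only on earlier marks, so it suffices to show that it fails with probability at most $1/2$.

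*Recent items.* There are none if $\ell=0$. If $\ell\ge1$, an eligible item of epoch $s$ is worth more than $X^\ell\tau_sV_s/M$. By (8), the marking probabilities in epoch $s$ sum to at most $2^\ell/(64X^\ell\tau_s)$. Recent items have $\tau_t\le\tau_s<X^{2\ell}\tau_t$. The probability that any of them is marked is thus at most

$$\frac{2^\ell}{64X^\ell}\big(1+2\ln X^\ell\big)\le\frac1{16}\Big(\frac2{\sqrt X}\Big)^{\ell}\le\frac1{16},$$

where we used $1+2\ln u\le4\sqrt u$ for $u\ge1$.

*Old items.* Let $\sigma_k$ denote the $k$-th elementary symmetric polynomial. For $k\ge1$ and $0\le\delta\le1$,

$$\text{numbers in }[0,1]\text{ with sum at least }k-1+\delta\text{ have }\sigma_k\ge\delta. \tag{11}$$

Indeed, moving two fractional numbers apart while keeping their sum does not increase $\sigma_k$. We may thus assume that at most one number is fractional, and then (11) is immediate.

Let $\sigma_{k,j}$ be $\sigma_k$ evaluated on the entries, in dimension $j$, of the marked old items. By independence, $\mathbb E[\sigma_{k,j}]\le\bar y_{i,j}^{\,k}/k!$.

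Suppose that no recent item is marked and that test (4) fails in dimension $j$. All items admitted so far are then old and marked. Write $z=z_{i,j}$.

*Case 1: $z>\eta/8$.* Here $u_j>(B-2)+(1-z+\eta/2)$. By (11),

$$z\,\sigma_{B-1,j}\ge z\min\{1,\ 1-z+\eta/2\}\ge\eta/16 .$$

The last step follows by treating $z\le1/2$ and $z>1/2$ separately.

*Case 2: $z\le\eta/8$.* Here $u_j>B-1+7\eta/8$. Consider the admitted item that first took $u_j$ above $B-1+\eta/2$. By (4), its entry was at most $\eta/8$, so it left $u_j\le B-1+5\eta/8$. By (11), the entries admitted up to and including this item have $\sigma_B\ge\eta/2$. The entries admitted afterwards sum to at least $\eta/4$. Hence $\sigma_{B+1,j}\ge\eta^2/8$.

By Markov's inequality, a union bound over dimensions, and (9), the test fails with probability at most

$$\frac1{16}+r_i+\frac8{\eta^2(B+1)!}\sum_j\bar y_{i,j}^{\,B+1}\le\frac1{16}+\frac14+8B\,2^{-11B}<\frac12 .\qquad\square$$

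We now combine the lemmas. Let $Z=\mathsf{LP}([n])$. By Lemma 1(a), we may assume $Z\ge C_1$. The last epoch $t^*$ then satisfies $t^*+1\le T$.

The items of epochs $t^*+2,t^*+3,\dots$ have fractional optimum at most $V_{t^*}/4$, whereas $Z>V_{t^*}/2$. By subadditivity, the items of some epoch $t\in\{t^*,t^*+1\}$ have fractional optimum at least $V_t/8$. Also $V_t\ge Z/2$. Since $\sum_{\ell\ge0}2^{-\ell-1}=1$, some class $\ell$ of that epoch has fractional optimum at least $2^{-\ell-1}V_t/8=U_t$.

PolyRP serves this class with probability $2^{-\ell-2}$. By Lemmas 6 and 7 and Equation (8), its expected profit is at least

$$2^{-\ell-2}\cdot\frac{g_t}2\ge\frac{V_t}{2^{10}M}\ge\frac{Z}{2^{27}\eta^{-2/B}\Lambda_B}.$$

Finally, suppose that $B>3L_1$. Then $B'=\lceil L_1\rceil+1$ satisfies $2\le B'\le B-1<\beta$, so $1/B'$ is a valid size bound. Since $m\le\alpha$, we have $m^{1/B'}\le e$, and thus $\Lambda_{B'}\le eL_1\le e\Lambda_B$. The bound just proved, applied to $1/B'$, gives a ratio of at most $2^{27}e\Lambda_B\le2^{29}\Lambda_B$. This proves Theorem 3. □

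**A proof of Corollary 4.** For equal capacities, $L_k=1+\ln\theta+\ln(m/k)$. The case $B=1$ follows from $0\le\sum_k\ln(m/k)\le m$.

For $B\ge2$, write $k=me^{-x}$ with $0\le x\le\ln m$. Then

$$k^{1/B}L_k=m^{1/B}e^{-x/B}(1+\ln\theta+x).$$

Put $d=\min\{B,\ln m\}$. The upper estimate of $\Lambda_B$ follows from $xe^{-x/B}\le d$. The lower estimate follows by taking $k=\lceil me^{-d}\rceil$, for which $d-\ln2\le x\le d$. Now apply Theorems 1–3. □

**A proof of Corollary 5.** For every integer $b\ge1$,

$$m^{1/b}(1+\ln\theta)\le\Lambda_b\le m^{1/b}L_1 .$$

For the lower bound, take $\theta=\alpha$ in Theorem 1 and use $B\le2/\varepsilon$. For the upper bound, apply Theorem 2 or 3 with size bound $1/b$, where $b=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. □

## 4 EXTENSIONS TO MULTIPLE KNAPSACKS AND DETERMINISTIC ALGORITHMS

Suppose that there are $H$ identical multidimensional knapsacks, such as servers. Each admitted item must be placed whole and irrevocably into one of them. The parameters $\varepsilon$ and $\Lambda_B$ refer to a single knapsack.

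**Theorem 6.** *For every $H\ge1$, the optimal randomized ratio lies between $\Lambda_B/400$ and $1+2^{29}\eta^{-2/B}\Lambda_B$.*

Adding servers therefore does not reduce the order of the loss caused by large items.

For comparison, we also record the deterministic ratio $\mathsf{CR}^*_{\rm det}$ for one knapsack. It follows from the standard exponential-price arguments of [3, 7, 9], adapted to this model.

**Proposition 7.** *If $B=1$, then $\mathsf{CR}^*_{\rm det}=\infty$. If $B\ge2$, then*

$$\frac B2\Big((\theta\alpha)^{\frac1{B-1}}-1\Big)\le\mathsf{CR}^*_{\rm det}\le1+2B\Big(\Big(\frac{1+\theta\alpha}\eta\Big)^{\frac1{B-1}}-1\Big).$$

The lower bound is at least $\ln^2(\theta\alpha)/(4B)$. So a deterministic algorithm with logarithmic ratio needs $\varepsilon\ln(\theta\alpha)=O(1)$, which is the assumption of [1] up to a constant. For fixed $m$ and fixed $\varepsilon<1$, randomization reduces the dependence on $\theta\alpha$ from polynomial to logarithmic. Both results are proved in Appendix A.

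## 5 RELATED WORK

The closest work is [1], which introduced the present parameters and treated small or divisible items. Its reservation policy belongs to the exponential-price method of Awerbuch, Azar, and Plotkin [3] and Buchbinder and Naor [10]. Azar and Regev [7] and Bartal, Gonen, and Nisan [9] used such prices with small capacities. Their deterministic ratios depend polynomially on the range of values. For large items in one dimension, Han, Kawase, and Makino [15] showed the benefit of randomization.

The closest randomized result for adversarial arrivals is due to Krysta and Vöcking [16]. They study combinatorial auctions with $b$ copies of each of $m$ goods. By rounding online, they obtain a ratio of $m^{1/(b+1)}$ times a logarithm of $bm$ and of the value range. Their weights are zero or one, while their bidders may have general valuations and their mechanism is truthful. For single-bundle requests with unit values in $[1,\theta]$, capacity $b$ is equivalent to capacity $b+1/2$. Corollary 4 then gives $O\big(m^{1/(b+1)}(\ln\theta+\min\{b,1+\ln m\})\big)$, which has no factor $\log m$ for fixed $b$.

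Large items have also been studied under stochastic arrivals. Naori and Raz [17] proved a tight ratio $\Theta(m)$ for unrestricted items in random order. For single-minded buyers with known value distributions, Fotakis, Platanos, and Tolias [13] proved an upper bound $O(m^{1/(b+1)})$ and a lower bound $\Omega((m/\ln m)^{1/(b+2)})$. Neither model has the loss from an adversarial value scale, whose interaction with indivisibility is what $\Lambda_B$ measures.

Several of our tools have earlier sources. Serving one random class is the method of [4], and polynomial potentials are standard in online packing with convex costs [5]. Tail bounds through elementary symmetric polynomials are due to Schmidt, Siegel, and Srinivasan [19]. Offline rounding algorithms distinguish large and small entries [8, 12], and [12] treats widths slightly above one. Our lower bound combines three known devices: dimensions indexed by subsets [11], conflicts encoded by large and tiny coordinates [6], and conflicts revealed only after a decision [14]. The upper bound in Theorem 6 uses the first-fit composition of [2]. The additional ingredients here are the shrinking allowance in Lemma 5 and its use with the two powers $B\pm1$. Together they give a maximum over scales in place of a sum.

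## 6 CONCLUSION

For every fixed bound on item size, we determined the order of the optimal randomized competitive ratio of integral OMdKP, for every capacity vector and value range. Randomization replaces the condition $\varepsilon\log(\theta\alpha)=O(1)$ by $\varepsilon\log m=O(1)$, and this cannot be weakened further. Two questions remain. One is the exact transition when $1/\varepsilon$ lies just above an integer, where our bounds differ by a factor of order $\eta^{-2/B}$. The other is the corresponding formula when each dimension has its own size bound.

## REFERENCES

[1] Anonymous. 2021. Optimal competitive algorithms for online multidimensional knapsack problems. Manuscript. See also L. Yang, A. Zeynali, M. Hajiesmaili, R. Sitaraman, and D. Towsley, Competitive algorithms for online multidimensional knapsack problems, *Proc. ACM Meas. Anal. Comput. Syst.* 5, 3 (2021).

[2] B. Awerbuch, Y. Azar, A. Fiat, S. Leonardi, and A. Rosén. 2001. On-line competitive algorithms for call admission in optical networks. *Algorithmica* 31.

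[3] B. Awerbuch, Y. Azar, and S. Plotkin. 1993. Throughput-competitive on-line routing. In *Proc. of FOCS*.

[4] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén. 1994. Competitive non-preemptive call control. In *Proc. of SODA*.

[5] Y. Azar, N. Buchbinder, T-H. H. Chan, et al. 2016. Online algorithms for covering and packing problems with convex objectives. In *Proc. of FOCS*.

[6] Y. Azar, I. R. Cohen, S. Kamara, and B. Shepherd. 2013. Tight bounds for online vector bin packing. In *Proc. of STOC*.

[7] Y. Azar and O. Regev. 2006. Combinatorial algorithms for the unsplittable flow problem. *Algorithmica* 44.

[8] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. 2012. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* 8.

[9] Y. Bartal, R. Gonen, and N. Nisan. 2003. Incentive compatible multi unit combinatorial auctions. In *Proc. of TARK*.

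[10] N. Buchbinder and J. Naor. 2009. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research* 34.

[11] C. Chekuri and S. Khanna. 2004. On multidimensional packing problems. *SIAM Journal on Computing* 33.

[12] C. Chekuri, K. Quanrud, and M. R. Torres. 2019. $\ell_1$-sparsity approximation bounds for packing integer programs. arXiv:1902.08698.

[13] D. Fotakis, C. Platanos, and T. Tolias. 2025. Online resource allocation via static bundle pricing. arXiv:2512.16570.

[14] M. M. Halldórsson, K. Iwama, S. Miyazaki, and S. Taketomi. 2002. Online independent sets. *Theoretical Computer Science* 289.

[15] X. Han, Y. Kawase, and K. Makino. 2015. Randomized algorithms for online knapsack problems. *Theoretical Computer Science* 562.

[16] P. Krysta and B. Vöcking. 2012. Online mechanism design (randomized rounding on the fly). In *Proc. of ICALP*.

[17] D. Naori and D. Raz. 2019. Online multidimensional packing problems in the random-order model. arXiv:1907.00605.

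[18] Y. Zhou, D. Chakrabarty, and R. Lukose. 2008. Budget constrained bidding in keyword auctions and online knapsack problems. In *Proc. of WINE*.

[19] J. P. Schmidt, A. Siegel, and A. Srinivasan. 1995. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics* 8.

## A PROOFS FOR SECTION 4

### A.1 Proof of Theorem 6

*Upper bound.* Run an independent copy of an $R$-competitive algorithm on each knapsack. Offer each item to the knapsacks in order, until one admits it. Let $A_s$ and $O_s$ be the contents of knapsack $s$ under this algorithm and under the optimum. Let $A=\bigcup_sA_s$, and write $v(\cdot)$ for total value.

The input of copy $s$ is independent of its own random bits, and it contains the feasible set $O_s\setminus A$. Hence $R\,\mathbb E[v(A_s)]\ge\mathbb E[v(O_s\setminus A)]$. Summing over $s$ gives $(R+1)\,\mathbb E[v(A)]\ge\mathsf{OPT}$. Now apply Theorems 2 and 3.

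*Lower bound.* In Lemmas 2 and 3, replace each item by a batch of $H$ consecutive copies. In Lemma 3, the copies share one coin, tossed after the batch. Each $b_q$ is multiplied by $H$. The bound on $\sum_q\nu_q$ in Lemma 2 is also multiplied by $H$.

The blocking argument in Lemma 3 allows repeated labels. A knapsack therefore holds at most $B-1$ dead items before the last batch from which it receives anything. It receives at most $B$ copies from that batch, because $(B+1)(1-N\mu_q)>B$. Each knapsack thus holds at most $2B$ dead items, and $\sum_q\nu_q\le4BH$. The bound of Theorem 1 loses at most a factor of two. □

### A.2 Proof of Proposition 7

*Lower bound.* Take $\varepsilon=1/B$ and a deterministic algorithm with finite ratio $R$. First present an item that has weight only in dimension 1 and has value at most $C_1/(2R)$. The algorithm must admit it. Afterwards, at most $B-1$ items with entry 1 in that dimension can fit.

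Whenever the algorithm's profit is $A$, put $v=\max\{C_1,2RA\}/B$. If $v\le\theta C/B$, present items of value $v$, shaped as in Lemma 2, until one is admitted. This happens within $B$ copies, since otherwise $\mathsf{OPT}\ge Bv>RA$.

Initially $v=C_1/B$, and each admission multiplies $v$ by at most $1+2R/B$. Since $B$ such admissions are impossible, $(1+2R/B)^{B-1}>\theta\alpha$. This is a contradiction for $B=1$, and it gives the stated bound for $B\ge2$.

*Upper bound.* Define $\rho>0$ by $\eta(1+\rho)^{B-1}=1+\theta\alpha$. Let $\phi_j$ be the product of $1+\rho z_{i,j}$ over the admitted items. Admit item $i$ if it fits and $v_i\ge\sum_jw_{i,j}(\phi_j-1)$.

An admission increases $\Phi=\sum_jC_j(\phi_j-1)$ by $\rho\beta\sum_jw_{i,j}\phi_j\le2\rho Bv_i$. So the final profit $A$ satisfies $\Phi\le2\rho BA$.

If every item fits on arrival, then every declined item is worth less than its final price, and $\mathsf{OPT}\le A+\Phi$. Otherwise some dimension has $u_j>B-2+\eta$. Moving fractional entries apart, as in (11), shows that

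$$\phi_j\ge(1+\rho)^{B-2}(1+\rho\eta)\ge1+\theta\alpha .$$

Then $\Phi\ge\theta C\ge\mathsf{OPT}$. In both cases, $\mathsf{OPT}\le(1+2\rho B)A$. □
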